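# Exact Convergence Analysis of Incremental Principal Component Analysis with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This report studies the Oja–Karhunen incremental PCA algorithm, and a self-tuned candid form of it, when the number of components $k$, the dimension $d$ and the number of samples $n$ are all of the same order. We prove that the estimated subspace follows a pair of differential equations, one running forward in time and one backward, with error $O(d^{-1/2})$. The start is arbitrary, the data need not be Gaussian, and the covariance matrix may move. For a fixed covariance and a constant gain, we obtain the long-run limit in closed form, prove convergence to it from every start, and locate a sharp critical gain.

## 1 Introduction

Principal component analysis (PCA) represents $d$-dimensional data by its projection on the $k$ leading eigenvectors of the covariance matrix $A$. Incremental PCA (IPCA) estimates these eigenvectors one sample at a time, without forming $A$ [1][2][3][4].

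Zhang and Weng [1] were motivated by the poor convergence of the earlier methods [3][4] on images, with $d=5632$ as their example. Their analysis, like that of [3], fixes $d$, lets $n\to\infty$, and relates the algorithm to an ordinary differential equation (ODE). An image application, however, may ask for hundreds of components from a few thousand samples. The sampling noise then never averages out, and the classical ODE does not describe the algorithm.

Later work has approached this regime from three sides. Finite-sample bounds hold for general $k$, but only up to constants and logarithms [5][6]. Exact high-dimensional learning curves are known when $k$ stays fixed, chiefly for spiked covariance matrices [7][8][9]. For $k$ proportional to $d$, exact solutions are known for gradient flows, including the Oja flow of a fixed matrix [10][11], in which no fresh sample arrives at each step. To our knowledge, no exact description of the sample-by-sample algorithm has been given for $k$ proportional to $d$.

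The difficulty is that the natural statistics do not close. If $P$ projects on the current subspace, the mean increment of $\operatorname{tr}(AP)$ involves $\operatorname{tr}(APAP)$, whose increment involves longer products, and so on. We remove this hierarchy by measuring the subspace in a moving inner product, chosen so that all the offending terms cancel. This gives two results.

1. **The learning curve.** For every $k$, the projection after $Td$ samples is given, up to $O(d^{-1/2})$, by a Riccati equation and a linear equation coupled through three scalars (Theorem 4.1).
2. **The limit.** With $k$ proportional to $d$ and a constant gain $\eta$ of order $1/d$, the algorithm approaches an explicit limit in $O(d)$ samples from every start, with no eigengap assumption (Theorem 5.1). The limiting excess reconstruction error is at most
$$\frac{\eta}{2+\eta\operatorname{tr}A}\Big(\sum_{i\le k}\lambda_i\Big)\Big(\sum_{j>k}\lambda_j\Big),$$
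with equality exactly up to an explicit critical gain (Corollary 5.1).

Some of the tools come from elsewhere. Following a random matrix along deterministic characteristics is an established technique for resolvents [12]. The formula for a random start is known from sketching [13]. The conserved quantity in section 5 is that of the classical Gaudin magnet [14][15], and Eq. (13) has the form of the gap equation of superconductivity [16]. We prove everything that we use from these sources.

Section 2 gives the algorithm and section 3 derives the equations. Sections 4 and 5 prove the two results.

## 2 The Algorithm

Let $u(1),u(2),\dots$ be independent random vectors in $\mathbb R^d$. Let $Q(0)$ be a $d\times k$ matrix with orthonormal columns, independent of the samples. The algorithm of Oja and Karhunen [3] is

$$Q(n)=\mathrm{GS}\big[(I+\eta_n u(n)u^T(n))\,Q(n-1)\big],\qquad P(n)=Q(n)Q^T(n),\tag{1}$$

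where GS denotes Gram–Schmidt orthonormalization and $\eta_n$ is the gain.

The candid principle of [1][2] sets the gain from the length of a running average. With one length $\ell_n$ shared by all components, it reads

$$V(n)=(1-w_n)\ell_{n-1}Q(n-1)+w_nu(n)u^T(n)Q(n-1),\qquad \ell_n=\frac{\|V(n)\|_F}{\sqrt k},\qquad Q(n)=\mathrm{GS}[V(n)].\tag{2}$$

This is Eq. (1) with $\eta_n=w_n/((1-w_n)\ell_{n-1})$. For $k=1$ and $w_n=1/n$ it is the algorithm of [1]. For $k>1$ that algorithm keeps a separate length for each component, which we do not treat.

We will compare $d\eta_n$ with a deterministic schedule $\gamma(t)$ on the time scale $t=n/d$, under the following assumptions. Here $L\ge2$ is a constant.

1. $E\{u(n)u^T(n)\}=A(n/d)$, where $\|A(t)\|\le L$ and $A(t)$ is $L$-Lipschitz.
2. $0\le\gamma(t)\le L$ and $\gamma$ is $L$-Lipschitz. The gain $\eta_n$ is determined by the past, and $0\le d\eta_n\le L$.
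3. For every unit vector $v$ and every matrix $M$ with $\|M\|\le1$,
$$E(v^Tu(n))^8\le L,\qquad E\big|u^T(n)Mu(n)-\operatorname{tr}(A(n/d)M)\big|^4\le Ld^2 .$$

Assumption 3 holds, with a suitable $L$, when $u=A^{1/2}z$ and $z$ has independent standardized entries with bounded eighth moments [17, Lemma B.26].

We write $\tau(M)=\operatorname{tr}(M)/d$ and $\kappa=k/d$. The matrix norm $\|\cdot\|$ is the operator norm, and $\|Y\|_2=(EY^2)^{1/2}$ for a random variable $Y$. In sections 3 and 4, $C$ and the constants in $O(\cdot)$ depend only on $L$ and on an upper bound for the horizon $T$.

## 3 Relation to a Pair of Differential Equations

For a positive definite $X$ and a $d\times k$ matrix $Q$ of full rank, define

$$\mathcal K(X,Q)=Q(Q^TXQ)^{-1}Q^T.\tag{3}$$

This depends on $Q$ only through its range, and $\mathcal K(I,Q(n))=P(n)$. It is the gradient of $\log\det(Q^TXQ)$ with respect to $X$, and

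$$\mathcal K(X',Q)-\mathcal K(X,Q)=-\mathcal K(X',Q)(X'-X)\mathcal K(X,Q).\tag{4}$$

Call a pair $(X,K)$ *admissible* if $X\succ0$ and $0\preceq K\preceq X^{-1}$. The pair $(X,\mathcal K(X,Q))$ is admissible, because $X^{1/2}\mathcal K(X,Q)X^{1/2}$ is an orthogonal projection. Given $\gamma$, $A$ and an admissible pair, set

$$\begin{gathered}\alpha=1+\gamma\,\tau(AKX),\qquad m_-=\tau(AK),\qquad m_+=\tau(A(X-XKX)),\\ D=\alpha^2+\gamma^2m_+m_-,\qquad a=\frac{\gamma^2m_-}{D},\qquad b=\frac{\gamma^2m_+}{D},\qquad c=\frac{\gamma\alpha}{D}.\end{gathered}\tag{5}$$

Note that $m_\pm\ge0$. Let $\xi_{\min}$ and $\xi_{\max}$ denote the extreme eigenvalues of $X$.

**Lemma 3.1** *Let $K=\mathcal K(X,Q)$ and $Q'=(I+\eta uu^T)Q$ with $\eta\ge0$. Let $\hat D,\hat a,\hat b,\hat c$ be given by Eq. (5) with $(\gamma,A)$ replaced by $(d\eta,uu^T)$. Put $y=Ku$ and $r=(I-KX)u$. Then*

$$\det(Q'^TXQ')=\hat D\det(Q^TXQ),\qquad \hat D\ge\xi_{\min}/\xi_{\max},$$

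$$\mathcal K(X,Q')-K=\frac1d\big[\hat a\,rr^T+\hat c\,(ry^T+yr^T)-\hat b\,yy^T\big].\tag{6}$$

*Proof.* With $f=Q^Tu$ and $g=Q^TXu$,
$$Q'^TXQ'=Q^TXQ+\eta(fg^T+gf^T)+\eta^2(u^TXu)ff^T .$$
The determinant formula for a rank-two update gives the ratio
$$(1+\eta u^TKXu)^2+\eta^2(u^TKu)\,u^T(X-XKX)u=\hat D.$$

The map $B=I+\eta uu^T$ fixes pointwise a $(k-1)$-dimensional subspace $W$ of the range of $Q$. For $v$ in that range but outside $W$, the volume ratio $\hat D^{1/2}$ equals $\operatorname{dist}(Bv,W)/\operatorname{dist}(v,W)$, with distances measured in the inner product $X$. Since $B$ does not decrease Euclidean lengths, this ratio is at least $(\xi_{\min}/\xi_{\max})^{1/2}$.

Finally, vary $X$ in a symmetric direction $H$. By Eq. (4), the derivatives of $u^TKXu$, $u^TKu$ and $u^T(X-XKX)u$ are $y^THr$, $-y^THy$ and $r^THr$. So the gradient of $\log\hat D$ is the right side of Eq. (6). ◁

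Suppose that the coefficients in Eq. (6) are replaced by deterministic numbers $a,b,c$. The mean of the bracket is then

$$aA+FK+KF^T+K\big[aXAX-c(XA+AX)-bA\big]K,\qquad F=A(cI-aX).\tag{7}$$

The last term generates the hierarchy described in the introduction. By Eq. (4), moving $X$ adds the term $-K\dot XK$, which can cancel it whatever $K$ is. This leads to the system

$$\boxed{\;\dot X=aXAX-c(XA+AX)-bA,\qquad \dot K=aA+FK+KF^T,\;}\tag{8}$$

with $a,b,c$ given by Eq. (5). We prescribe $X$ at the final time, where $X(T)=I$ recovers the ordinary projection. We prescribe $K$ at the initial time, where the subspace is known.

**Lemma 3.2** *Let $X_T\succ0$ satisfy $\|X_T\|,\|X_T^{-1}\|\le L$. Let $\mathcal K_0$ be a continuous map such that $(X,\mathcal K_0(X))$ is admissible for all $X\succ0$. Then Eq. (8) has an admissible solution on $[0,T]$ with*
$$X(T)=X_T,\qquad K(0)=\mathcal K_0(X(0)).$$
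*On every such solution, $\|X^{-1}\|\le C$ and $D\ge1/C$, and $X,K,\dot X,\dot K,a,b,c$ are bounded by $C$ and $C$-Lipschitz.*

*Proof.* Let $q(\xi)=-a\xi+2c+b/\xi$. We first show that every admissible pair satisfies
$$D\ge \frac{\xi_{\min}}{C\xi_{\max}},\qquad q(\xi_{\max})\le C,\qquad q(\xi_{\min})\ge-C.\tag{9}$$

Case 1: $\alpha\ge1/2$. Then $D\ge1/4$ and $0\le c\le2L$. Also $m_+\le L\xi_{\max}$ and $m_-\le L/\xi_{\min}$. These give Eq. (9).

Case 2: $\alpha<1/2$. Then $\gamma\tau(AKX)<-1/2$ and $\gamma\tau(A(I-KX))>1/2$. Since $0\preceq X^{1/2}KX^{1/2}\preceq I$, the Cauchy–Schwarz inequality gives
$$\tau(AKX)^2\le L\xi_{\max}m_-,\qquad \tau(A(I-KX))^2\le Lm_+/\xi_{\min}.$$
Hence $\xi_{\max}m_-$ and $m_+/\xi_{\min}$ are both at least $1/(4\gamma^2L)$. This gives the bound on $D$. The bounds on $q$ follow from the identities
$$1-\xi m_-q(\xi)=\frac{(\alpha-\gamma\xi m_-)^2}{D}\ge0,\qquad 1+\frac{m_+}{\xi}q(\xi)=\frac{(\alpha+\gamma m_+/\xi)^2}{D}\ge0.$$

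If $Xv=\xi v$ for a unit vector $v$, the first equation in (8) gives $-v^T\dot Xv=(v^TAv)\,\xi q(\xi)$. So, going backward in time, $\log\xi_{\max}$ rises and $\log\xi_{\min}$ falls at rate at most $C$. This bounds $X$ and $X^{-1}$. The remaining bounds follow from Eq. (5), (8) and (9).

For existence, take a continuous path $\Pi(t)$ with $0\preceq\Pi\preceq I$. Solve the equation for $X$ backward, computing the coefficients from $K=X^{-1/2}\Pi X^{-1/2}$. By the bounds above, the solution exists on all of $[0,T]$. With the resulting coefficients, solve the linear equation forward from $\mathcal K_0(X(0))$, and call its solution $K'$.

The source term $aA$ is positive semidefinite, so $K'\succeq0$. The matrix $Z=X^{-1}-K'$ satisfies
$$\dot Z=FZ+ZF^T+bX^{-1}AX^{-1},$$
so $Z\succeq0$ as well. Thus $\Pi\mapsto X^{1/2}K'X^{1/2}$ maps a closed convex set of paths continuously into a uniformly Lipschitz subset of itself. Schauder's theorem gives a fixed point, which solves Eq. (8). ◁

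## 4 Prove $P(\lfloor Td\rfloor)\approx K(T)$

We first show that the algorithm follows any admissible solution. Uniqueness of the solution will come as a consequence. We then treat a random start and the candid gain.

### 4.1 The error is $O(d^{-1/2})$

The deviation of the gains from the schedule is measured by
$$\delta=\frac1d\sum_{n\le Td}\|d\eta_n-\gamma(n/d)\|_2 .$$
It vanishes when $\eta_n=\gamma(n/d)/d$.

**Lemma 4.1** *Let $(X,K)$ be a deterministic solution as in Lemma 3.2. Put $K_n=\mathcal K(X(n/d),Q(n))$ and*
$$\varepsilon_n=\sup_{\|v\|=1}\big\|v^T(K_n-K(n/d))v\big\|_2 .$$
*Then $\varepsilon_n\le C(\varepsilon_0+d^{-1/2}+\delta)$ for all $n\le Td$.*

*Proof.* Write $U_n=K_n-K(n/d)$. Polarization and the spectral theorem give, for deterministic unit vectors $v,v'$ and a deterministic matrix $M$,
$$\|v^TU_nv'\|_2\le\varepsilon_n,\qquad \|\tau(MU_n)\|_2\le\|M\|\varepsilon_n.\tag{10}$$

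Fix $n$, write $u=u(n)$, and evaluate all deterministic quantities at $t=n/d$. Let $\tilde K=\mathcal K(X,Q(n-1))$. By Eq. (4),
$$\tilde K=K_{n-1}-d^{-1}\tilde K\dot X\tilde K+O(d^{-2})$$
in operator norm. The difference $K_n-\tilde K$ is given by Eq. (6).

The coefficients in Eq. (6) are functions of the vector
$$\hat\chi=\big(d\eta_n,\ u^T\tilde KXu/d,\ u^T\tilde Ku/d,\ u^T(X-X\tilde KX)u/d\big).$$
The numbers $a,b,c$ are the same functions of $\chi=(\gamma,\tau(AKX),m_-,m_+)$. Both denominators $\hat D$ and $D$ are at least $1/C$. Therefore
$$|\hat a-a|+|\hat b-b|+|\hat c-c|\le C|\hat\chi-\chi|.$$
For $|\hat\chi-\chi|\le1$ this follows by cross-multiplying. Otherwise it holds because the numerators grow at most linearly in the last three entries of $\hat\chi$.

By Assumption 3 and Eq. (10), $|\hat\chi-\chi|\le f_n+g_n$. Here $f_n$ has conditional $L^4$ norm at most $Cd^{-1/2}$ given the past, while $g_n$ is determined by the past and
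$$\|g_n\|_2\le C(\varepsilon_{n-1}+d^{-1})+\|d\eta_n-\gamma\|_2 .$$
For a unit vector $v$, the variables $v^Tr$ and $v^Ty$ have bounded conditional eighth moments. By Hölder's inequality, replacing $\hat a,\hat b,\hat c$ by $a,b,c$ changes $v^T(K_n-\tilde K)v$ by at most $Cd^{-1}(d^{-1/2}+\|g_n\|_2)$ in $L^2$.

After this replacement, the conditional mean of the bracket in Eq. (6) is Eq. (7) at $\tilde K$. Its quadratic term cancels against $-\tilde K\dot X\tilde K$. Subtracting the equation for $K$, we obtain
$$v^T(U_n-U_{n-1})v=\frac2d\,v^TFU_{n-1}v+\mu_n+\nu_n .$$
The $\mu_n$ are martingale differences with $\|\mu_n\|_2\le C/d$, and $\|\nu_n\|_2\le Cd^{-1}(d^{-1/2}+\|g_n\|_2)$. Summing over $n$ and using Eq. (10),
$$\varepsilon_n\le\varepsilon_0+C(d^{-1/2}+\delta)+\frac Cd\sum_{j<n}\varepsilon_j .$$
Gronwall's inequality completes the proof. ◁

We will use the following device several times. The *$N$-fold replica* of a problem has dimension $Nd$, Gaussian samples of covariance $A(t)\otimes I_N$, start $Q(0)\otimes I_N$, and gains $\gamma(n/(Nd))/(Nd)$. If $(X,K)$ solves Eq. (8), then $(X\otimes I_N,K\otimes I_N)$ solves it for the replica. The constants above do not depend on $N$.

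**Theorem 4.1** *Let $1\le k\le d$, let $Q(0)$ be any fixed start, and let $X_T$ be as in Lemma 3.2. Eq. (8) has exactly one admissible solution with $X(T)=X_T$ and $K(0)=\mathcal K(X(0),Q(0))$. For $n=\lfloor Td\rfloor$ and every unit vector $v$,*
$$\big\|v^T\mathcal K(X_T,Q(n))v-v^TK(T)v\big\|_2\le C(d^{-1/2}+\delta).$$
*In particular, let $\bar P(T)$ be the value of $K(T)$ for $X_T=I$. Then*
$$\big\|v^TP(n)v-v^T\bar P(T)v\big\|_2\le C(d^{-1/2}+\delta).$$

*Proof.* Lemma 3.2 gives a solution. The estimate holds for any solution, by Lemma 4.1 with $\varepsilon_0=0$ and Eq. (4). Apply it to the $N$-fold replica and let $N\to\infty$. Any two solutions must then have the same $K(T)$. They also have the same $X(T)$, and the right side of Eq. (8) is locally Lipschitz, so they coincide. ◁

When $A$ is constant, the system reduces to scalar equations. Work in an eigenbasis $e_1,\dots,e_d$ of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Write $\langle f\rangle=d^{-1}\sum_if_i$, with products taken entrywise. If $X_T$ is diagonal, then $X(t)=\operatorname{diag}(e^{h_i(t)})$ for all $t$. With $p_i=(KX)_{ii}$, Eq. (8) gives

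$$\begin{gathered}\dot h_i=\lambda_i\big(ae^{h_i}-2c-be^{-h_i}\big),\qquad \dot p_i=\lambda_i\big(ae^{h_i}(1-p_i)-be^{-h_i}p_i\big),\\ \alpha=1+\gamma\langle\lambda p\rangle,\qquad m_+=\langle\lambda(1-p)e^h\rangle,\qquad m_-=\langle\lambda pe^{-h}\rangle .\end{gathered}\tag{11}$$

For $h(T)=0$, the number $p_i(T)$ predicts $e_i^TP(n)e_i$, the part of the $i$-th eigenvector that the algorithm has captured.

### 4.2 A random start

**Corollary 4.1** *Let $Q(0)$ be uniformly distributed and $1/L\le\kappa\le1-1/L$. The estimates of Theorem 4.1 hold for any admissible solution with $X(T)=X_T$ and $K(0)=(X(0)+\zeta I)^{-1}$, where $\zeta>0$ is fixed by $\tau(K(0)X(0))=\kappa$. Such a solution exists. In Eq. (11), the initial condition reads*
$$p_i(0)=\frac{e^{h_i(0)}}{e^{h_i(0)}+\zeta},\qquad\langle p(0)\rangle=\kappa .$$

*Proof.* Existence follows from Lemma 3.2. By Lemma 4.1, it remains to show $\varepsilon_0\le Cd^{-1/2}$ (compare [13]).

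Diagonalize $X(0)=\operatorname{diag}(\xi_i)$. Represent the range of $Q(0)$ by a standard Gaussian matrix with rows $g_i\in\mathbb R^k$. Let $M=\sum_j\xi_jg_jg_j^T$, $M_i=M-\xi_ig_ig_i^T$ and $s_i=g_i^TM_i^{-1}g_i$. The projection $\Pi=X(0)^{1/2}K_0X(0)^{1/2}$ has entries
$$\Pi_{ij}=\frac{\sqrt{\xi_i\xi_j}\;g_i^TM_i^{-1}g_j}{1+\xi_is_i}.$$

The least singular value of an $m\times k$ standard Gaussian matrix is below $\sqrt m-\sqrt k-t$ with probability at most $e^{-t^2/2}$ [18]. So $\|M_i^{-1}\|\le C/d$ outside an exponentially unlikely event that does not involve $g_i$. Since $\Pi$ is bounded, these events contribute negligibly.

Integrating over $g_i$ gives $E\Pi_{ij}^2\le C/d$ for $j\ne i$. It also gives $s_i=s+O(d^{-1/2})$ in $L^2$, where $s=\operatorname{tr}M^{-1}\le C$. Hence $\Pi_{ii}=\xi_is/(1+\xi_is)+O(d^{-1/2})$. Since $\operatorname{tr}\Pi=k$, it follows that $s=1/\zeta+O(d^{-1/2})$.

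Changing the signs of rows shows that the entries $\Pi_{ij}$ with $i<j$ are centered and uncorrelated. They therefore contribute $O(d^{-1/2})$ in $L^2$ to $v^TK_0v$. ◁

### 4.3 The candid gain

Let $\rho_\gamma(t)=\tau(A(t)\bar P(t))$ be the explained variance per dimension that Theorem 4.1 predicts for the schedule $\gamma$.

**Corollary 4.2** *In Eq. (2), let $w_n=w(n/d)/d$, where $0\le w\le L$ and $w$ is $L$-Lipschitz. Let $\kappa\ge1/L$, $1/L\le\ell_0\le L$ and $d\ge2L$. The equation*
$$\dot\ell=w\Big[\Big(1+\frac{\gamma\,\tau(A)}2\Big)\frac{\rho_\gamma}{\kappa}-\ell\Big],\qquad\gamma=\frac w\ell,\qquad\ell(0)=\ell_0\tag{12}$$
*has a unique solution. Theorem 4.1 holds for this $\gamma$ with $\delta\le Cd^{-1/2}$.*

*Proof.* One step changes $P$ by a matrix of rank at most two and norm at most one. Passing to replicas shows that $\rho_\gamma$ is $C$-Lipschitz in $t$. Running the replicas with a second schedule $\gamma'$ shows that
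$$|\rho_\gamma(t)-\rho_{\gamma'}(t)|\le C\int_0^t|\gamma-\gamma'| .$$
If $\rho_\gamma$ in Eq. (12) is replaced by any continuous function with values in $[0,L]$, then $\ell$ stays in $[1/C,C]$ and $w/\ell$ is $C$-Lipschitz. Picard iteration therefore gives a unique solution.

In the algorithm,
$$\ell_n^2=(1-w_n)^2\ell_{n-1}^2+\big(2w_n(1-w_n)\ell_{n-1}+w_n^2\|u(n)\|^2\big)\,\frac{u^T(n)P(n-1)u(n)}k .$$
Thus $\ell_n\ge1/C$ and $d\eta_n\le C$. By Assumption 3, this recursion is the Euler step for Eq. (12), with $\tau(AP(n-1))$ in place of $\rho_\gamma$, up to $O(d^{-3/2})$ in $L^2$. Theorem 4.1, applied at each earlier horizon, now gives
$$\|\ell_n-\ell(n/d)\|_2\le Cd^{-1/2}+\frac Cd\sum_{j<n}\|\ell_j-\ell(j/d)\|_2 .$$
Gronwall's inequality bounds the left side, and hence $\delta$, by $Cd^{-1/2}$. ◁

## 5 Prove $p\to p^\infty$ from Every Start

In this section $A$ is constant and $\eta_n=\eta=\gamma/d$. We assume that $\gamma$ and all $\lambda_i$ lie in $[1/L,L]$, and that $1/L\le\kappa\le1-1/L$. From now on $C$ depends only on $L$, and not on $T$. Put
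$$x_i=1/\lambda_i,\qquad \beta=2/\gamma+\langle\lambda\rangle .$$

For real $\omega$ and $\Delta\ge0$, define $R_i>0$ and $\varphi_i\in[0,\pi]$ by $(\omega-x_i,\Delta)=R_i(\cos\varphi_i,\sin\varphi_i)$. We choose $\omega$ and $\Delta$ so that

$$\langle\cos\varphi\rangle=2\kappa-1,\qquad \langle1/R\rangle\le\beta,\ \text{ with equality if }\Delta>0.\tag{13}$$

Such a choice exists. For each $\Delta>0$, the first equation has a unique root $\omega(\Delta)$, which is continuous in $\Delta$ and bounded as $\Delta\to0$. Along this curve $\langle1/R\rangle\le1/\Delta$. So either $\langle1/R\rangle=\beta$ for some $\Delta>0$, or a limit point as $\Delta\to0$ satisfies Eq. (13). Lemma 5.2 will show that the angles are unique. Define

$$\boxed{\;p_i^\infty=\cos^2\frac{\varphi_i}2+\frac1{\beta d}\sum_{j:\,\lambda_j\ne\lambda_i}\frac{\sin^2\big((\varphi_i-\varphi_j)/2\big)}{x_i-x_j}.\;}\tag{14}$$

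**Theorem 5.1** *For every continuous $f$ and every $\epsilon>0$, there are $T$ and $d_0$, depending only on $L,f,\epsilon$, such that*
$$E\big|\tau(f(A)P(n))-\langle f(\lambda)p^\infty\rangle\big|\le\epsilon$$
*for all $d\ge d_0$, all starts $Q(0)$, and all $n\ge Td$.*

The proof finds a family of quantities conserved by Eq. (11). At time $T$ they determine $p(T)$. We evaluate them at an intermediate time, when the solution is shown to be near an explicit point. Until section 5.5, we assume that $T\ge2$ and that $Q(0)$ is *generic*, meaning that none of its $k\times k$ minors vanishes in the eigenbasis.

### 5.1 $J(z)$ is conserved

Along a solution of Eq. (11), let
$$S_0=p-\tfrac12,\qquad S_+=(1-p)e^h,\qquad S_-=pe^{-h}.$$
For $z\ge0$, put
$$Y_0(z)=\frac\beta2+\Big\langle\frac{S_0}{x+z}\Big\rangle,\qquad Y_\pm(z)=\Big\langle\frac{S_\pm}{x+z}\Big\rangle,\qquad J(z)=Y_0^2+Y_+Y_- .$$

**Lemma 5.1** *The quantities $J(z)$, $D=\gamma^2J(0)$ and $\langle p\rangle=\kappa$ are constant in time.*

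*Proof.* We have $\langle\dot p\rangle=am_+-bm_-=0$. Eq. (11) also gives
$$\dot S_0=\lambda(aS_+-bS_-),\qquad\dot S_+=2\lambda(bS_0-cS_+),\qquad\dot S_-=2\lambda(cS_--aS_0).$$
At $z=0$, the vector $(Y_0,Y_+,Y_-)$ equals $(\alpha/\gamma,m_+,m_-)$, which is proportional to $(c,b,a)$. Since $z\lambda/(x+z)=1/x-1/(x+z)$, it follows that
$$z\dot Y_0=bY_--aY_+,\qquad z\dot Y_+=2(cY_+-bY_0),\qquad z\dot Y_-=2(aY_0-cY_-).$$
Hence $\dot J(z)=0$ for $z>0$. The case $z=0$ follows by continuity. ◁

### 5.2 $D_0$ has a stable maximum

Write $D(h,p)$ for the value of $D$ in Eq. (11). For $p\in[0,1]^d$, the Cauchy–Schwarz inequality gives
$$D(h,p)\ge D_0(p):=(1+\gamma\langle\lambda p\rangle)^2+\gamma^2\big\langle\lambda\sqrt{p(1-p)}\big\rangle^2 .$$
Let $p_i^*=\cos^2(\varphi_i/2)$ and $D^*=D_0(p^*)$. Then $\langle p^*\rangle=\kappa$ and $1\le D^*\le C$.

**Lemma 5.2** *If $p\in[0,1]^d$ and $\langle p\rangle=\kappa$, then $\langle|p-p^*|\rangle^2\le C\,(D^*-D_0(p))$.*

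*Proof.* The plane vectors $s_i=(p_i-\frac12,\sqrt{p_i(1-p_i)})$ have length $1/2$. For $p^*$ they are $s_i^*=\frac12(\cos\varphi_i,\sin\varphi_i)$. We have $D_0(p)=\gamma^2|M(s)|^2$, where $M(s)=(\beta/2,0)+\langle\lambda s\rangle$.

Let $W=\langle\lambda/R\rangle$. By Eq. (13),
$$M(s^*)=\tfrac12\big(\beta-\langle1/R\rangle+\omega W,\ \Delta W\big)=\tfrac12W'(\omega,\Delta)$$
for some $W'\ge W$. When $\Delta=0$, this uses $\omega>0$, which holds because $\omega$ then lies between $x_k$ and $x_{k+1}$. It follows that
$$\lambda_iM(s^*)=W'\lambda_iR_is_i^*+(W'/2,0).$$

Put $y=s-s^*$. Then $s_i^*\cdot y_i=-|y_i|^2/2$, and the first component of $\langle y\rangle$ is zero. With $g=\langle\lambda y\rangle/W$, we obtain
$$\frac{D^*-D_0(p)}{\gamma^2}=W'\langle\lambda R|y|^2\rangle-|\langle\lambda y\rangle|^2\ \ge\ W\big\langle\lambda R\,|y-g/R|^2\big\rangle\ \ge\ \big\langle\lambda\,|y-g/R|\big\rangle^2 .$$
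The last step is the Cauchy–Schwarz inequality. Taking first components,
$$\langle|p-p^*-g_1/R|\rangle\le C(D^*-D_0(p))^{1/2}.$$
Since $\langle p-p^*\rangle=0$, the same bound holds for $|g_1|\langle1/R\rangle$. The lemma follows. ◁

### 5.3 The volume grows at rate at least $\log D^*$

Let $p(t;h)$ be the final value of $p$ in Theorem 4.1, for the horizon $t$ and the final matrix $\operatorname{diag}(e^{h})$. It is continuous in $(t,h)$, by uniqueness and the Arzelà–Ascoli theorem. Define
$$G(t,h)=\frac1d\log\det\big(Q^T(0)\operatorname{diag}(e^h)Q(0)\big)+\int_0^t\log D(h,p(s;h))\,ds .$$

**Lemma 5.3** *$G$ is continuously differentiable, with $\partial G/\partial h_i=p_i(t;h)/d$. Moreover, $G(T,0)\ge T\log D^*-C$.*

*Proof.* Run the $N$-fold replica for $\lfloor tNd\rfloor$ steps without orthonormalizing, and call the resulting matrix $B$. Let
$$G_N(t,h)=\frac1{Nd}\,E\log\det\big(B^T(\operatorname{diag}(e^h)\otimes I_N)B\big).$$
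By Lemma 3.1, each step adds $(Nd)^{-1}E\log\hat D$, and $\hat D$ is bounded below for fixed $h$. Theorem 4.1 and Assumption 3 give $E|\hat D-D(h,p(s;h))|\to0$, uniformly over the step times $s\le t$. So $G_N\to G$. Since $\mathcal K$ is the gradient of the log-determinant, Theorem 4.1 also gives $\partial G_N/\partial h_i\to p_i(t;h)/d$ locally uniformly. This proves the first claim.

For $q\in(0,1)^d$ with $\langle q\rangle=\kappa$, let
$$\Psi(t,q)=\min_h\,[G(t,h)-\langle qh\rangle].$$
The bracket is unchanged when a constant is added to $h$. Since $D\ge1$, we have $G(t,h)\ge G(0,h)$. By the Cauchy–Binet formula and genericity, $d\,G(0,h)$ is at least the sum of the $k$ largest $h_i$, minus a constant. So the minimum is attained in a bounded set modulo constants, locally uniformly in $(t,q)$.

A minimizer satisfies $p(t;h)=q$. Along a piecewise linear path $q(t)$, the function $\Psi(t,q(t))$ is therefore Lipschitz, with almost everywhere derivative
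$$\log D(h,q)-\langle\dot qh\rangle\tag{15}$$
at a minimizer $h$.

Start the path at $q(0)=p(0;0)$, which lies in $(0,1)^d$ by genericity. The Cauchy–Binet formula shows that $G(0,\cdot)$ is convex, so $\Psi(0,q(0))=G(0,0)=0$. Move linearly to the constant vector $\kappa$ during $[0,1]$. Then move linearly during $[1,2]$ to any $q^\circ\in(0,1)^d$ of mean $\kappa$, and stay there.

On $[0,2]$, both $q_i$ and $1-q_i$ are at least $\min(t,2-t)/L$. Shift $h$ so that $\langle e^h\rangle=\langle e^{-h}\rangle=Z$, and note that $Z\ge1$. Then
$$\log D(h,q)\ge2\log Z+2\log\frac{\min(t,2-t)}{L^3},\qquad \langle\dot qh\rangle\le\langle|h|\rangle\le\log(2Z).$$
So the integral of Eq. (15) over $[0,2]$ is at least $-C$. After time 2, Eq. (15) is at least $\log D_0(q^\circ)$. Hence
$$G(T,0)\ge\Psi(T,q^\circ)\ge(T-2)\log D_0(q^\circ)-C .$$
Letting $q^\circ\to p^*$ completes the proof. ◁

### 5.4 The solution passes near $p^*$

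Consider the solution with $h(T)=0$. Write $m=\sqrt{m_+m_-}$ and $\sigma=\langle\lambda\sqrt{p(1-p)}\rangle$, so that $\sigma\le m$.

**Lemma 5.4** *At some time in $[0,T]$, both $\langle|p-p^*|\rangle$ and $m^2-\sigma^2$ are at most $CT^{-1/2}$.*

*Proof.* By genericity and Eq. (11), $0<p_i(t)<1$. By uniqueness, $p(t)=p(t;h(t))$. Let $H(p)=-p\log p-(1-p)\log(1-p)$ and
$$\Lambda(t)=G(t,h(t))-\langle ph\rangle-\tfrac12\langle H(p)\rangle .$$
Convexity of $G(0,\cdot)$ gives $\Lambda(0)\le0$. Lemma 5.3 gives $\Lambda(T)\ge T\log D^*-C$ and
$$\dot\Lambda=\log D-\tfrac12\big\langle\dot p\,\log(S_+/S_-)\big\rangle .$$

The vectors $\nu_\pm=\lambda S_\pm/m_\pm$ are probability densities with respect to $\langle\cdot\rangle$. We have $\dot p=\theta(\nu_+-\nu_-)$, where $\theta=\gamma^2m^2/D$. Jensen's inequality, applied to each of the two relative entropies, gives
$$\big\langle(\nu_+-\nu_-)\log(\nu_+/\nu_-)\big\rangle\ge-4\log\langle\sqrt{\nu_+\nu_-}\rangle=4\log(m/\sigma).$$

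Let $\theta_0=\gamma^2\sigma^2/D_0(p)$, and let kl denote the binary relative entropy. Using $1-\theta=\alpha^2/D$, $1-\theta_0=\alpha^2/D_0$ and Pinsker's inequality,
$$\dot\Lambda\le\log D-\theta\log\frac{m^2}{\sigma^2}=\log D_0-\mathrm{kl}(\theta\,\|\,\theta_0)\le\log D_0-2(\theta-\theta_0)^2 .$$
Integrating,
$$\int_0^T\Big[\log\frac{D^*}{D_0}+2(\theta-\theta_0)^2\Big]dt\le C .$$

Both terms are nonnegative, so at some time both are at most $C/T$. Lemma 5.2 then gives the first bound. For the second, note that $D\le C$, because $D$ is conserved and $h(T)=0$. It remains to use $\theta-\theta_0=\alpha^2\gamma^2(m^2-\sigma^2)/(DD_0)$. ◁

### 5.5 Summary

*Proof of Theorem 5.1.* We first evaluate $J(z)$ at the time given by Lemma 5.4. Replacing $S_\pm$ by $\tilde S_\pm=S_\pm m/m_\pm$ does not change $J$. We have $\tilde S_+\tilde S_-=p(1-p)$ and $\langle\lambda\tilde S_\pm\rangle=m$, so
$$\big\langle\lambda(\tilde S_+^{1/2}-\tilde S_-^{1/2})^2\big\rangle=2(m-\sigma).$$
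By the Cauchy–Schwarz inequality,
$$\big\langle\lambda\,|\tilde S_\pm-\sqrt{p(1-p)}|\big\rangle\le\sqrt{2m(m-\sigma)}\le CT^{-1/4}.$$
Also $\sqrt{p(1-p)}$ differs from $\sqrt{p^*(1-p^*)}$ by at most $|p-p^*|^{1/2}$. Therefore, uniformly in $z\ge0$,
$$J(z)=J^*(z)+O(T^{-1/4}),\qquad J^*(z)=\Big|\Big(\frac\beta2,0\Big)+\Big\langle\frac{s^*}{x+z}\Big\rangle\Big|^2 .$$

At time $T$ we have $S_\pm=\frac12\mp S_0$. The terms quadratic in $p$ cancel, and
$$J(z)=\frac{\beta^2}4+\beta\Big\langle\frac{p(T)-1/2}{x+z}\Big\rangle+\frac14\Big\langle\frac1{x+z}\Big\rangle^2.\tag{16}$$

Now $s_i^*\cdot s_j^*-\frac14=-\frac12\sin^2((\varphi_i-\varphi_j)/2)$. Symmetrizing Eq. (14) in $i$ and $j$ gives
$$\beta\Big\langle\frac{p^\infty-p^*}{x+z}\Big\rangle=\frac1{d^2}\sum_{i,j}\frac{s_i^*\cdot s_j^*-1/4}{(x_i+z)(x_j+z)} .$$
This says that $J^*(z)$ is the right side of Eq. (16) with $p^\infty$ in place of $p(T)$. Since $J$ is conserved,
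$$\Big|\Big\langle\frac{p(T)-p^\infty}{x+z}\Big\rangle\Big|\le CT^{-1/4}\qquad(z\ge0).$$

The functions $1/(x+z)$ with $z\ge0$ span a dense subspace of the continuous functions on $[1/L,L]$, since a signed measure is determined by its Stieltjes transform. So we can choose an integer $T$, depending only on $L,f,\epsilon$, such that $|\langle f(\lambda)(p(T)-p^\infty)\rangle|\le\epsilon/2$. Theorem 4.1 then proves the claim for $n=Td$, large $d$ and generic $Q(0)$.

For fixed samples, $P(n)$ is continuous in $Q(0)$. Generic starts are dense, so bounded convergence extends the claim to every start. For $n>Td$, condition on $Q(n-Td)$ and apply the claim to the last $Td$ steps. ◁

Taking $f(\lambda)=\lambda$, the excess reconstruction error $\sum_{i\le k}\lambda_i-\operatorname{tr}(AP(n))$ equals
$$\mathcal E^\infty=\sum_{i\le k}\lambda_i-\sum_i\lambda_ip_i^\infty$$
up to $o(d)$ in mean, as $d$ and $n/d$ tend to infinity. Define
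$$\beta_c=\min_{x_k<\omega<x_{k+1}}\Big\langle\frac1{|x-\omega|}\Big\rangle,$$
with $\beta_c=\infty$ if $\lambda_k=\lambda_{k+1}$.

**Corollary 5.1** *For every spectrum,*
$$\mathcal E^\infty\le\frac{\eta}{2+\eta\operatorname{tr}A}\Big(\sum_{i\le k}\lambda_i\Big)\Big(\sum_{j>k}\lambda_j\Big).$$
*Equality holds if and only if $2/\gamma+\langle\lambda\rangle\ge\beta_c$. In that case, for $i\le k$,*
$$1-p_i^\infty=\frac{\eta}{2+\eta\operatorname{tr}A}\sum_{j>k}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}.\tag{17}$$

*Proof.* The identity for $J^*$ at $z=0$ gives $D^*=1+\gamma^2\beta\langle\lambda p^\infty\rangle$. Let $p^\circ$ be the indicator of $\{1,\dots,k\}$. The stated inequality is a rearrangement of $D^*\ge D_0(p^\circ)=(1+\gamma\langle\lambda p^\circ\rangle)^2$.

By Lemma 5.2, equality means $p^*=p^\circ$. This happens exactly when Eq. (13) has a solution with $\Delta=0$, that is, when $\beta\ge\beta_c$. Then $\varphi_i=0$ for $i\le k$ and $\varphi_j=\pi$ for $j>k$, and Eq. (14) becomes Eq. (17). ◁

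Eq. (17) has the form of the first-order expansion for a small gain, with $\eta/2$ replaced by $\eta/(2+\eta\operatorname{tr}A)$. Up to the critical gain, the limit has no further correction. For a single spike $\lambda_1=1+\vartheta$ over a unit background, it formally gives $p_1^\infty=(2\vartheta-\gamma)/(\vartheta(2+\gamma))$, the known rank-one value [9].

For an example of the transition, let $k=d/2$, and let $A$ have two eigenvalues $\lambda'>\lambda''$ of equal multiplicity. Put $g=\beta(1/\lambda''-1/\lambda')/2$. By Eq. (14), the captured fraction of the leading eigenspace is
$$\frac12+\frac g4\quad(g\le1),\qquad\qquad 1-\frac1{4g}\quad(g\ge1).$$
The second derivative jumps at $g=1$, as in the Gross–Witten transition [19].

## 6 Conclusions

When $k$, $d$ and $n$ are comparable, the forward–backward system (8) takes the place of the classical ODE of incremental PCA. It predicts the subspace produced by Eq. (1) or Eq. (2) to within $O(d^{-1/2})$. With a fixed covariance and a constant gain, the distribution of that subspace over the spectrum approaches Eq. (14) after $O(d)$ samples, from every start. The cancellation behind these results uses a gain shared by all components. An exact description with a separate gain for each component, as in [1], remains open.
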